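# Worst-case analysis of intermediate points in the length constrained K–drones rural postman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Length Constrained K-Drones Rural Postman Problem (LC K-DRPP), a set of lines must be serviced by routes of length at most $L$, and several drones may share a line. The usual solution methods let drones enter and leave a line only at its endpoints and at a few intermediate points. We ask how much this restriction can cost. We assume that servicing is never cheaper than flying and that each line, taken alone, fits in one route.

For straight lines, suppose that $K$ drones suffice in the continuous problem. We prove that the worst-case number of drones needed is $\frac32K^2+O(K)$ without intermediate points. With at most $r\ge2$ optimally placed points per line it is $\frac12K^2+O(K)$, however large $r$ is. The second lower bound uses service costs per unit length that vary from line to line. For curved lines and $K\ge 2$, there is no bound in terms of $K$ and $r$. If the lines lie within distance $(1-\varepsilon)L/2$ of the depot, with $\varepsilon\le1/8$, the worst case is $\Theta(K\log(1/\varepsilon))$.

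With an unlimited fleet, forbidding intermediate points multiplies the optimal cost, in the worst case, by $\Theta(\sqrt m)$ for $m$ straight lines and by $\Theta(m)$ for $m$ curved lines. The analogous factor for split deliveries in vehicle routing is 2.

**Keywords:** Drones, Rural Postman Problem, length constraints, split service, worst-case analysis.

## 1 Introduction

In classical arc routing, a vehicle that starts to service a street also finishes it. A drone can abandon a line at any point and leave the rest to another drone. Campbell et al. [4] introduced drone arc routing problems to model this freedom, and the Length Constrained K-Drones Rural Postman Problem (LC K-DRPP) is the version with several drones of limited range. Garfinkel and Webb [11] had considered a related problem for a single postman. Díaz-Báñez et al. [8] study the continuous problem for special arrangements of segments. The usual approach to general instances is to select some intermediate points on each line and solve the resulting discrete problem ([5], [6], [7]).

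The closest work to ours is that of Campbell, Corberán, Plana, Sanchis and Segura [6]. Their algorithm first solves the instance without intermediate points, called LC K-RPP(1), and then adds a few points at each iteration. The observed gains are moderate. In the four-drone instance that they report in detail, the deadheading cost falls by about 10% over five iterations. To our knowledge, it has not been asked how large the gain can be, or whether a few well-chosen points per line always capture it.

Node routing suggests a reassuring answer. Allowing vehicles to share the demand of a customer [9] saves at most a factor of 2, both in cost and in number of routes (Archetti et al. [1], [2]). Unbounded gaps are known for a different kind of interruption, in which dial-a-ride loads may be left at intermediate locations [12].

We show that no constant factor holds for drones, and we determine what replaces it. Suppose that $K$ drones suffice in the continuous problem and that each line fits in a route by itself.

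- For straight lines without intermediate points, $\frac32K(K-1)+O(K)$ drones always suffice, and $\frac32K(K-1)$ can be necessary.
- For straight lines with two points per line, $\frac12K(K-1)+O(K)$ drones suffice. If the service cost per unit length may depend on the line, $\frac12K(K-1)$ can be necessary with any prescribed number of points per line.
- For curved lines within distance $(1-\varepsilon)L/2$ of the depot, $O(K(1+\log(1/\varepsilon)))$ drones suffice without intermediate points. For $K\ge2$ and $\varepsilon\le 1/8$, no prescribed number of points per line improves this order.

The last bound also covers straight lines. Large gaps therefore require lines very close to the limit of the drones' range.

Our proofs use the excess, or regret, of a walk, a notion from orienteering and distance constrained routing ([3], [10], [14]). Cutting walks according to their excess also comes from that literature, and our logarithm has the same origin as the one in Nagarajan and Ravi [14]. The quadratic bounds rest on a different argument. We reconnect the routes so that the lines become whole, and count how often a walk meets a move of a route with more spare range than any it has met before.

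Section 2 gives the definitions and three tools. The upper bounds are proved in Section 3, and the instances that match them are built in Section 4. Section 5 deals with the total cost, and Section 6 contains some conclusions.

## 2 The LC K–DRPP with a limited number of intermediate points

An instance consists of a depot $o$, a limit $L$, and $m$ lines, which are rectifiable arcs in the plane. Each line has a service cost no smaller than its length. A *piece* is a subarc of a line, and its service cost is the proportional share of the cost of the line.

A *move* is either the service of a piece, in one of its two directions, or a straight flight, whose cost is its length. A *walk* is a finite sequence of moves, each starting where the previous one ends. A *route* is a walk from $o$ to $o$ of cost at most $L$. To *fly over* a move is to replace it by the flight with the same ends, which does not increase its cost.

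A solution divides each line into finitely many pieces and services each piece in some route. Let $N_r$ be the minimum number of routes when each line is divided at no more than $r$ intermediate points. The points may be chosen freely, with knowledge of the whole instance. Let $N_\infty$ be the minimum without this restriction. Thus the LC K-DRPP is feasible if and only if $N_\infty\le K$, and the instance LC K-RPP(1) of [6] is feasible if and only if $N_0\le K$.

An instance is *admissible* if each line can be serviced whole by a route of its own, that is, if $N_0$ is finite. Each piece then also fits in a route of its own. All instances in this paper are admissible.

### 2.1 Margins and excess

The *margin* of a point $p$ is $\sigma(p)=L/2-|p-o|$. The *excess* of a move from $p$ to $q$ is
$$\mathrm{exc}=\mathrm{cost}-\big(\sigma(q)-\sigma(p)\big),$$
and the excess of a walk is the sum over its moves. Since $\mathrm{cost}\ge|\sigma(p)-\sigma(q)|$, every move satisfies
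$$\max\{0,\ 2(\sigma(p)-\sigma(q))\}\ \le\ \mathrm{exc}\ \le\ 2\,\mathrm{cost}. \tag{1}$$

**Lemma 1** *Two walks, possibly empty, that start at the same point $p$ and have total excess at most $2\sigma(p)$ can be combined into one route. Conversely, cutting a route at any of its points $p$ gives two walks from $p$ to $o$ with total excess at most $2\sigma(p)$.*

**Proof:** Let $E$ be the total excess. Fly from $o$ to the end of the first walk, follow it backwards, follow the second walk, and fly to $o$. This costs $L-2\sigma(p)+E$. The same identity gives the converse. ♦

### 2.2 Cutting and reconnecting walks

A *scale* for a move is a positive number no greater than the margin of either of its ends. Once scales are fixed, the *weight* of a move is its excess divided by its scale. The weight of a walk is the sum over its moves. A move keeps its scale when it is flown over.

**Lemma 2** *Consider a walk of weight $w$ that starts at $p_0$ and has all its scales at most $T$. Suppose that its service is grouped into tasks, each of which is a piece serviced by consecutive moves. Then the tasks can be serviced, undivided, by at most*
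$$1+8w+4\max\{0,\ \ln(T/\sigma(p_0))\}$$
*routes.*

**Proof:** Let move $i$ go from $p_{i-1}$ to $p_i$ and have weight $w_i$. Put $g_i=\ln\min\{\sigma(p_i),T\}$. If $g_i<g_{i-1}$, then (1) gives
$$g_{i-1}-g_i\le\frac{\sigma(p_{i-1})-\sigma(p_i)}{\sigma(p_i)}\le\frac{w_i}{2}. \tag{2}$$
Give move $i$ the size $w_i+|g_i-g_{i-1}|$. The total variation of $g$ is its net increase plus twice its total decrease. Hence the total size $S$ is at most $2w+\max\{0,\ln(T/\sigma(p_0))\}$.

In terms of accumulated size, the tasks occupy non-overlapping subintervals of $[0,S]$. At most $2S$ of these contain a multiple of $1/2$ in their interior. Give each of those tasks its own route. Assign every other task to an interval $[h/2,(h+1)/2]$ containing it, where $h\in\{0,\dots,\lfloor2S\rfloor\}$.

For each such interval, take the subwalk from its first task to its last, and let $p$ be the start of this subwalk. Its weight is at most $1/2$. Since $g$ varies by at most $1/2$ along it, its scales are at most $e^{1/2}\sigma(p)$. Its excess is therefore less than $2\sigma(p)$, and it fits in a route by Lemma 1. We have used at most $1+4S$ routes. ♦

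**Lemma 3** *Orient every line. Let $P_1,\dots,P_n$ be walks ending at $o$ that jointly service each line once, with every piece serviced in the direction of its line. Then there are walks $Q_1,\dots,Q_n,Q'_1,\dots,Q'_n$, made of moves of the $P_i$, some of them flown over, such that:*

*(a) each line is serviced by consecutive moves of one walk;*

*(b) $Q_i$ and $Q'_i$ start where $P_i$ starts;*

*(c) each original move is used at most once by $Q_1,\dots,Q_n$ together, and at most three times in all;*

*(d) $Q'_i$ uses only moves of $P_1,\dots,P_i$.*

**Proof:** Regard the moves as arcs of a directed multigraph. Replace the pieces of each line by a single arc from its first endpoint to its last. This preserves outdegree minus indegree at every vertex. The new graph therefore decomposes into walks $Q_i$, from the start of $P_i$ to $o$, and some closed walks. Now expand each line into its pieces again.

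Let $Q'_i$ initially be $P_i$ with all its moves flown over. For each closed walk $C$, let $i$ be the largest index such that $C$ contains a move of $P_i$. At the start of this move, insert two turns of $C$ into $Q'_i$. Each line of $C$ appears at least once as a consecutive block in these two turns. Service it in one such block and fly over the other moves. Properties (a)–(d) follow. ♦

To apply Lemma 3 we may need to *turn* a piece. If a walk services it from $q$ to $p$, against the orientation, we instead fly to $p$, service it from $p$ to $q$, and fly to $p$ again. This adds $2|p-q|$ to the excess. The three new moves keep the scale of the old one.

## 3 Upper bounds on the number of drones

In this section we rescale so that $L=2$, and hence $\sigma(o)=1$. We make no attempt to optimize the constants 400 and 1000 below.

### 3.1 Curved lines

**Theorem 1** *If all the lines of an admissible instance lie within distance $(1-\varepsilon)L/2$ of the depot, where $0<\varepsilon<1$, and $N_\infty\le K$, then*
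$$N_0\le400\,K\,\big(1+\ln(1/\varepsilon)\big).$$

**Proof:** Put $\Lambda=1+\ln(1/\varepsilon)$ and take a solution with at most $K$ routes. After shortcutting consecutive flights, every point of every route has margin at least $\varepsilon$.

Cut a route into two walks at a point of least margin $t$. Subdivide their moves until the margins at the ends of each move differ by a factor of at most 2, and take the smaller margin as the scale. By Lemma 1, the two walks have total weight at most 2. By (2), with $T=1$, the total decrease of $\ln\sigma$ along them is at most 1. Its total increase is therefore at most $1+2\ln(1/t)$.

Since $x-1\le2\ln x$ on $[1,2]$, a move from $p$ to $q$ that raises the margin satisfies
$$\frac{\sigma(q)-\sigma(p)}{\sigma(p)}\le2\ln\frac{\sigma(q)}{\sigma(p)}.$$
The cost of a move is its excess plus its change in margin. Summing over the two walks, we obtain
$$\sum\frac{\mathrm{cost}}{\mathrm{scale}}\le2+2\big(1+2\ln(1/t)\big)\le4\Lambda.$$

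Orient the lines arbitrarily and turn pieces where necessary. By (1), each original move now accounts for an excess of at most four times its cost. The total weight over all routes is thus at most $16K\Lambda$.

Lemma 3 gives at most $4K$ walks of total weight at most $48K\Lambda$. Apply Lemma 2 to each of them, with $T=1$ and the lines as tasks. The number of routes is at most $4K+384K\Lambda+16K\ln(1/\varepsilon)\le400K\Lambda$. ♦

### 3.2 Straight lines

Let $\gamma_0=3/2$, $\gamma_1=3/4$, and $\gamma_r=1/2$ for $r\ge2$.

**Theorem 2** *If all the lines of an admissible instance are straight and $N_\infty\le K$, then, for every $r\ge0$,*
$$N_r\le\gamma_r\,K(K-1)+1000\,K.$$

**Proof:** We may assume that $N_\infty=K$. It is enough to prove the bound with each limit $L'>L$ in place of $L$. Indeed, there are finitely many ways to assign, order and direct $r+1$ pieces per line, and the costs are continuous in the positions of the intermediate points, so compactness allows us to let $L'$ tend to $L$. We may therefore assume that all margins on the routes are positive.

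*Lines close to the depot.* Call a line *central* if its length exceeds its distance from $o$. The lines have total length at most $2K$, so at most $8K$ central lines have length $1/4$ or more. Give each of them its own route. The other central lines lie within distance $1/2$ of $o$, and by Theorem 1 they need at most $678K$ routes. From now on we disregard central lines and fly over their pieces.

Orient each remaining line from an endpoint farthest from $o$ to the other endpoint. If $p$ precedes $q$ on the line, then
$$\sigma(p)-\sigma(q)\le|p-q|/2. \tag{3}$$
To see this, note that the distance to $o$ increases only after the foot $f$ of the perpendicular from $o$, and $f$ does not precede the midpoint of the line. At a point $x$ after $f$, the rate of increase is $|x-f|/|x-o|$. This is at most $1/2$ because the line is not central.

*Tracks.* Let $t_k$ be the least margin on route $k$, and number the routes so that $t_1\le\dots\le t_K$. Cut route $k$ at a point of margin $t_k$ and turn pieces where necessary. Call the two resulting walks the *tracks* $P_{2k-1}$ and $P_{2k}$. Their moves have *owner* $k$ and are given the scale $t_k$.

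By (3), a piece serviced against its orientation has excess at least half its length. Turning it multiplies its excess by at most 5. Hence the two tracks of route $k$ have total excess at most $10t_k$, and all the tracks together have weight at most $10K$. Apply Lemma 3 to them.

*Records and branches.* Let $i\in\{2k-1,2k\}$. A move of $Q_i$ is a *record* if its owner exceeds both $k$ and the owners of all earlier moves of $Q_i$. The total number $M$ of records satisfies
$$M\le2\sum_{k=1}^K(K-k)=K(K-1). \tag{4}$$
Cut each $Q_i$ just before each record. This gives an initial part and one *branch* for each record. A branch whose record has owner $j$ starts on a track of route $j$, at a point of margin at least $t_j$, and all its scales are at most $t_j$.

Suppose that $q$ of these cuts fall in the interior of a given line. If $q\le r$, use them as the intermediate points of the line, and regard the resulting pieces as tasks. If $q>r$, call the line *crowded*. Give it its own route and fly over its moves. The $q-1$ branches between its first and last interior cuts now service nothing, and we discard them. This leaves
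$$B=M-\sum_{\text{crowded}}(q-1)$$
branches. A branch is *light* if its weight is at most $1/2$, and *heavy* otherwise.

*Heavy branches and the other walks.* By Lemma 3(c), there are at most $20K$ heavy branches. Together with the $2K$ initial parts and the $2K$ walks $Q'_i$, they have total weight at most $30K$. Each of these walks starts at a margin no smaller than any of its scales. For $Q'_i$, this follows from Lemma 3(b) and (d). By Lemma 2, their tasks need at most $24K+240K=264K$ routes.

*Light branches.* Fix a track of route $j$. List the light branches whose records belong to it, in the order of these records along the track. Each has excess at most $t_j/2$, so it fits in a route by itself. Pair the first with the second, the third with the fourth, and so on.

Let a pair start at $x$ and $x'$, in this order. Consider two walks from $x$. One is the first branch. The other flies over the track from $x$ to $x'$ and then follows the second branch. If this stretch of track has excess at most $t_j$, the two walks have total excess at most $2t_j\le2\sigma(x)$, and they form one route by Lemma 1.

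The stretches used by different pairs are disjoint. Thus at most 10 pairs fail this test on the two tracks of each route, and we use two routes for each such pair. At most one branch per track is left unpaired. The light branches therefore need at most $B/2+11K$ routes.

*Total.* Adding the routes of the central and crowded lines, we obtain
$$N_r\le\frac M2+\sum_{\text{crowded}}\frac{3-q}{2}+961K.$$
Here $q\ge r+1$ for each crowded line, and $\sum q\le M$. The term $(3-q)/2$ is at most $q$ if $r=0$, at most $q/4$ if $r=1$, and at most 0 if $r\ge2$. The result follows from (4). ♦

**Note 1** Straightness was used only to obtain (3). This inequality also holds for any curved line along which the distance to the depot is monotone, so Theorem 2 applies to such lines as well.

## 4 Lower bounds on the number of drones

We use coordinates $(s,y)$, place the depot at $(R,0)$, and put $L=2R$. All lines will lie in the strip $0<s\le R/2$. The *axis* is the line $y=0$.

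The *flat excess* of a move is its cost minus its increase in $s$. On the axis it equals the excess. As $R\to\infty$, the margin tends to $s$ uniformly on bounded sets. Hence, by Lemma 1, two fixed walks from $(t,0)$ with total flat excess strictly less than $2t$ form a route when $R$ is large enough.

The *loss* of a piece is its service cost minus the absolute difference between the $s$-coordinates of its ends.

**Lemma 4** *Suppose that a route services a piece with an end at $s=t$.*

*(a) The pieces serviced by the route have total loss at most $2t$.*

*(b) If the route services three straight pieces that each cross the strip $a\le s\le a+w$, then $w\le t$.*

**Proof:** Cut the route at that end. Each of the two walks to the depot increases $s$ by $R-t$, so their total flat excess is at most $2t$. Every move has nonnegative flat excess, and the flat excess of a piece is at least its loss. This proves (a).

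The flat excess of a move is also at least twice its decrease in $s$. Hence the total decrease in $s$ is at most $t$. In (b), one of the two walks crosses the strip twice, which requires a total decrease of at least $w$. ♦

### 4.1 Straight lines without intermediate points

**Theorem 3** *For every $K\ge2$, there is an admissible instance with $m=2K(K-1)$ straight lines, meeting only at endpoints and with service costs equal to their lengths, such that $N_\infty\le K$ and $N_0\ge\frac32K(K-1)$.*

**Proof:** Put $\delta=1/(4m)$. Given $n$ and positive numbers $a,c,\lambda_0$, a *fan* with apex $(a,0)$ consists of the segments from the apex to the points
$$\Big(a+\lambda_i,\ \sqrt{2c\lambda_i+c^2}\Big),\qquad i=1,\dots,n.$$
Segment $i$ has length $\lambda_i+c$ and loss $c$. Its slope tends to zero as $\lambda_i$ grows. We choose the $\lambda_i$ in turn, with $\lambda_i>2\lambda_{i-1}$, so large that segment $i$ has height at most $\delta$ at $s=a+2\lambda_{i-1}$.

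A fan can be serviced by $n$ *helper* walks and one *main* walk, each starting and ending on the axis.

- Helper $i$ advances along the axis to the apex, services segment $i$ up to $s=a+2\lambda_{i-1}$, and drops to the axis. Its flat excess is at most $2\delta$.
- The main walk advances along the axis to $s=a+2\lambda_0$. For $i=1,\dots,n$, it climbs to segment $i$, services the rest of it, and flies to $(a+2\lambda_i,0)$. Its flat excess is at most $2c+\delta$ per segment.

Over the whole instance, the terms in $\delta$ add up to less than 1.

We build the lines and a solution together. Route 1 starts as two empty walks at $(1,0)$. For $k=2,\dots,K$, let $b$ be the largest $s$-coordinate used so far, and put $n=2(k-1)$ and $t_k=9nb$. Route $k$ starts as two empty walks at $(t_k,0)$. One of them is the main walk of this stage, and the $n$ walks of the earlier routes are the helpers. We add two fans of $n$ segments:

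- fan $A_k$ has $a=2b$, $c=3b$ and $\lambda_0=t_k$;
- fan $B_k$ has $c=5b$ and $a=\lambda_0=a'$, where $a'>t_k$ is the $s$-coordinate at which the main walk finishes $A_k$.

Including its later work as a helper, route $k$ has flat excess less than $16nb+1<2t_k$. Route 1 has flat excess less than 1. Every fan satisfies $c<2a$. For large $R$, the instance is therefore admissible and $N_\infty\le K$.

Now consider routes that service whole lines. The loss of each line exceeds twice the $s$-coordinate of the apex of every earlier fan. By Lemma 4(a), no route services lines of two different fans. A route services at most one line of $A_k$, because two of them have total loss $6b>4b$. By Lemma 4(b), it services at most two lines of $B_k$, because $\lambda_1>a'$. Hence
$$N_0\ge\sum_{k=2}^K\big(2(k-1)+(k-1)\big)=\tfrac32K(K-1).\qquad ♦$$

### 4.2 Straight lines with intermediate points

One suitable point on each line removes the difficulty of a fan. The next instances remain difficult for any prescribed number of points, wherever they are placed. Their service costs per unit length vary from line to line.

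**Theorem 4** *For every $K\ge2$ and $r\ge0$, there is an admissible instance with pairwise disjoint straight lines such that $N_\infty\le K$ and $N_r\ge\frac12K(K-1)$.*

**Proof:** See the Appendix. ♦

Theorems 2, 3 and 4 together give our main result.

**Theorem 5** *Over all admissible instances with straight lines and $N_\infty\le K$, the largest value of $N_0$ is $\frac32K^2+O(K)$. For every $r\ge2$, the largest value of $N_r$ is $\frac12K^2+O(K)$. The implied constants do not depend on $r$.*

### 4.3 Curved lines

**Theorem 6** *For every $K\ge2$, $r\ge0$ and $h\ge1$, there is an admissible instance with $m=\lfloor K/2\rfloor h$ pairwise disjoint polygonal lines such that $N_\infty\le K$ and $N_r\ge m/6$. Its service costs equal the lengths, and its lines lie within distance $(1-2^{-h-2})L/2$ of the depot.*

**Proof:** See the Appendix. ♦

Thus $N_r$ is unbounded even when two drones suffice in the continuous problem. Taking $h=\lfloor\log_2(1/\varepsilon)\rfloor-2$ shows that the order of the bound in Theorem 1 is best possible for all $K\ge2$ and $\varepsilon\le1/8$, even with $N_r$ in place of $N_0$.

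## 5 The total cost

Let $z_r$ and $z_\infty$ be the infima of the total cost with at most $r$ intermediate points per line and without restriction, respectively. The fleet is unlimited here, since with a fixed fleet the restricted problem can be infeasible. We pass from numbers of routes to costs by the merging argument used for distance constrained routing in [13].

**Theorem 7** *Over all admissible instances with at most $m$ lines, the supremum of $z_0/z_\infty$ is $\Theta(\sqrt m)$ if the lines are straight. If they may be curved, the supremum of $z_r/z_\infty$ is $\Theta(m)$, uniformly in $r\ge 0$.*

**Proof:** Take any solution, of cost $z$. Suppose first that $z\le L/3$. Concatenate its routes and fly over all their moves. At one endpoint of each line, insert the service of the whole line and a flight back. This gives a single route of cost at most $3z$, so $z_0\le3z$.

Suppose now that $z>L/3$. Concatenate routes as long as two of them have total cost at most $L$, and let $K$ be the number that remain. If $K\ge2$, then $z>KL/2$. In every case $z>KL/3$, and hence
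$$z_r\le z_0\le N_0L\le3z\,N_0/K.$$
Admissibility gives $N_0\le m$, which proves the upper bound for curved lines. For straight lines, Theorem 2 gives $N_0=O(\min\{m,K^2\})=O(K\sqrt m)$.

In the instances of Section 4, every route that services something costs at least $L/2$, so $z_r/z_\infty\ge N_r/(2K)$. In Theorem 3 this is at least $3(K-1)/4$, with $r=0$ and $m=2K(K-1)$. In Theorem 6, with $K=2$, it is at least $m/24$. ♦

## 6 Conclusions

Sharing lines can be worth much more to drones of limited range than sharing customers is to capacitated vehicles. For admissible instances with straight lines, the fleet needed without intermediate points grows quadratically in the worst case. Two points per line divide the leading coefficient by three, and no larger fixed number reduces it further. For curved lines, the worst-case factor is logarithmic in $1/\varepsilon$. These results concern extreme instances and are consistent with the moderate gains reported in [6].

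Three questions remain open. For one point per line, we have only shown that the leading coefficient lies between $1/2$ and $3/4$. We do not know whether Theorem 4 holds for $r\ge1$ when service costs equal lengths. Finally, for straight lines, the dependence on $\varepsilon$ may be much weaker than the logarithm in Theorem 1.

## A Appendix: Proofs of Theorems 4 and 6

In both proofs we first place the lines on the axis, allowing them to overlap. Overlapping pieces must still be serviced separately. We remove the overlaps at the end.

**Proof of Theorem 4:** Put $D=2r+2$, and let $c,w,\delta>0$. A *nest of depth 0* is an interval of length $w$ containing no line. We call it a *core*. A *nest of depth $i$* consists of one line, said to be of level $i$, and $D$ translated nests of depth $i-1$. The line has length $\lambda_i$ and service cost $\lambda_i+c$. It is made up of $D$ equal cells, and one of the smaller nests lies in each cell. Starting from $\lambda_0=w$, we choose
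$$\lambda_i\ge D\lambda_{i-1}\max\{1,\ c/\delta\}.$$
A nest of depth $n$ has $\nu_n=1+D+\dots+D^{n-1}$ lines, whatever their lengths.

Such a nest can be serviced by $n$ helpers and a main walk, all advancing along the axis. Helper $i$ services the parts of the level $i$ lines that lie over their smaller nests. Its flat excess is $cD\lambda_{i-1}/\lambda_i\le\delta$ per line. The remaining parts of all the lines do not overlap one another, and the main walk services them with flat excess at most $\nu_nc$.

Route 1 starts as two empty walks at $(1,0)$. For $k=2,\dots,K$, let $b$ be the largest $s$-coordinate used so far, and put
$$n=2(k-1),\qquad c=3(r+1)b,\qquad t_k=(k-1)\nu_nc.$$
Route $k$ starts as two empty walks at $(t_k,0)$. Beginning at $s=t_k$, place $k-1$ nests of depth $n$ one after another. A nest that begins at $s=a$ has cores of length $w=2a$. One walk of route $k$ is the main walk for these nests, and the $n$ earlier walks are the helpers.

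The total number $m$ of lines depends only on $K$ and $r$, so we can fix $\delta=1/(m+1)$ in advance. Route 1 then has flat excess less than 1, and route $k$ has flat excess less than $t_k+1<2t_k$. Each line of stage $k$ begins at $s\ge t_k$ and has loss $c<2t_k$. For large $R$, the instance is admissible and $N_\infty\le K$.

Consider a solution with at most $r$ intermediate points per line. The *reach* of a route is the least $s$-coordinate of a point that it services. Fix a stage $k$, and let $b'$ be the coordinate at which its last nest ends. We claim that at least $k-1$ routes have their reach in $(b,b']$.

The longest piece of any line of this stage has loss at least $c/(r+1)=3b$. It is at least two cells long, so it contains a whole cell. Start with the outermost line of one of the $k-1$ nests, pass to the smaller nest in such a cell, and continue in this way. We obtain $n$ pieces of different lines, each of loss at least $3b$, that all contain the same core. By Lemma 4(a), every route that services one of them has its reach in $(b,b']$.

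Suppose that, in some nest, no route services three of these pieces. Then they require at least $n/2=k-1$ routes, as claimed. Otherwise, each of the $k-1$ nests has a route that services three of its selected pieces. If the nest occupies $[a,a']$, Lemma 4(b) shows that this route has reach at least $w=2a$, so its reach lies in $(a,a']$. These $k-1$ routes are distinct, and the claim holds again.

The intervals $(b,b']$ of different stages are disjoint. Hence $N_r\ge\sum_{k=2}^K(k-1)=K(K-1)/2$.

Finally, translate the lines by small distinct amounts in the $y$-direction. They become pairwise disjoint. All feasibility inequalities were strict, so they remain true, while losses and $s$-coordinates are unchanged. ♦

**Proof of Theorem 6:** Take $R=1$, $D=2r+2$, and $b_j=2^{-j-2}$ for $j=1,\dots,h$. Divide the interval $[2b_j,3b_j]$ of the axis into $D$ equal cells. A line of *type $j$* runs through these cells in increasing order, traversing each one forwards, backwards and forwards again. Call these three traversals a *fold*. Each fold has loss $2b_j/D$. The whole line, serviced from $s=2b_j$, has excess $2b_j<4b_j$, so it fits in a route by Lemma 1.

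The instance consists of $\lfloor K/2\rfloor$ groups, each with one line of every type. A group can be serviced by three walks that start at $(2b_h,0)$ and advance along the axis, each servicing one traversal of every fold. These walks have zero excess and fit in two routes. Hence $N_\infty\le K$.

Consider a solution with at most $r$ intermediate points per line. At least half of the folds of each line are undivided. Give each undivided fold the value $2/D$. For a fold of type $j$, this is its loss divided by $b_j$. The total value is at least $m$.

Take a route, and let $j$ be the largest type that it services. It services a piece with an end at $s\le3b_j$. Subdivide its pieces at the ends of the folds and apply Lemma 4(a). Its undivided folds have total loss at most $6b_j$. Every type $i$ that it services has $b_i\ge b_j$, so these folds have total value at most 6. Hence $N_r\ge m/6$.

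Finally, give the vertices of each line small, strictly increasing $y$-coordinates, with disjoint ranges for different lines, and keep the service costs equal to the lengths. The lines become simple and pairwise disjoint. The $s$-coordinates are unchanged and the losses of the folds can only increase, so the lower bound still holds. For a sufficiently small perturbation, the routes described above remain feasible, and all margins, previously at least $2^{-h-1}$, remain above $2^{-h-2}$. ♦
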